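# Adapted Brenier maps: a convex cone of processes and sharp stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Knothe–Rosenblatt distance turns the laws of $N$-step processes into a convex subset of $L_p$. It induces the same topology as the adapted Wasserstein distance, but it has a different completion and admits no uniform estimate in terms of that distance. We show that both defects disappear when quantile processes are replaced by optimal bicausal transports from a suitable reference process. These transports identify the space of all filtered processes with a closed convex cone in $L_p$.

Our main result is a quantitative stability theorem for such adapted Brenier maps. Consider two bounded $\mathbb R^d$-valued targets at adapted distance $\delta$. The $L_1$-distance of their Brenier maps is at most a power of $\delta$ if $N=2$, and at most $C(\log^{(N-2)}(1/\delta))^{-1/d}$ if $N\ge3$. For $N\ge 3$ this order is optimal. The same estimates hold for Brenier maps on iterated Wasserstein spaces.

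*keywords: adapted Wasserstein distance, Brenier map, quantitative stability, Knothe–Rosenblatt distance, random measures*

## 1. Introduction

Throughout, $N\ge2$, $d\ge1$ and $p\in[1,\infty)$, and $|\cdot|_p$ is the $\ell_p$-norm. We work on a product $\Omega_1\times\dots\times\Omega_N$ of atomless Polish probability spaces $(\Omega_t,P_t)$ with the coordinate filtration. Up to isomorphism this is $(0,1)^N$ with Lebesgue measure. The adapted $\mathbb R^d$-valued processes $Q$ with $\|Q\|_p^p=\mathbb E|Q|_p^p<\infty$ form the space $L_p^{\rm ad}$.

We write $(\mathrm{FP}_p,\mathcal{AW}_p)$ for the space of filtered processes with the adapted Wasserstein distance [2], and $\mathcal LQ\in\mathrm{FP}_p$ for the adapted law of $Q$. Both are recalled in Section 2.1. The processes with values in $[-1,1]^d$ form the subset $\mathrm{FP}_{\rm b}$.

### 1.1. Brenier processes

Beiglböck, Pammer and Posch [3] represent each law on $\mathbb R^N$ by its quantile process. These processes form a convex cone, and their $L_p$-distance, the Knothe–Rosenblatt distance $\mathcal{KR}_p$, induces the topology of $\mathcal{AW}_p$. The agreement is only topological. There is a bounded $\mathcal{AW}_1$-Cauchy sequence whose mutual $\mathcal{KR}_1$-distances all equal $1/2$, and the two completions are incomparable [3, Section 4.4]. In particular the Prokhorov theorem for $\mathrm{FP}_p$ is lost, a drawback pointed out in [3].

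The reason is that a quantile process sorts scenarios by their present value alone. We sort them by their present value together with their conditional future.

**Definition 1.1.** Let $R$ be a bounded adapted process. We call $Q\in L_1^{\rm ad}$ a *Brenier process* for $R$ if $\mathbb E[R\cdot Q]\ge\mathbb E[R\cdot Q']$ for every $Q'\in L_1^{\rm ad}$ with $\mathcal LQ'=\mathcal LQ$.

For square integrable $Q$ this means $\|R-Q\|_2=\mathcal{AW}_2(\mathcal LR,\mathcal LQ)$, see (2.2). Thus $Q$ is an optimal bicausal transport of Monge type from $R$ to $\mathcal LQ$.

In Section 2.2 we construct an explicit class of processes $R$, the *lacunary references*. Their adapted laws are dense in $\mathrm{FP}_p$. In the following statements $R$ is any lacunary reference.

**Theorem 1.2.** *Every $X\in\mathrm{FP}_1$ is the adapted law of exactly one Brenier process $Q^X$. For each $p\in[1,\infty)$, the map $X\mapsto Q^X$ is a homeomorphism from $\mathrm{FP}_p$ onto a closed convex cone in $L_p^{\rm ad}$.*

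### 1.2. A flat and complete distance

Set $\mathcal B_p(X,Y):=\|Q^X-Q^Y\|_p$. This distance has the linear geometry of $\mathcal{KR}_p$ and the completion of $\mathcal{AW}_p$.

**Corollary 1.3.** *$\mathcal B_p$ is a complete geodesic metric on $\mathrm{FP}_p$, and $\mathcal B_p\ge\mathcal{AW}_p$. Moreover:*

1. *$\mathcal B_p$ and $\mathcal{AW}_p$ have the same Cauchy sequences. The $\mathcal B_p$-completion of $\mathcal P_p((\mathbb R^d)^N)$ is $\mathrm{FP}_p$.*
2. *A set of processes is $\mathcal B_p$-relatively compact if and only if the set of their ordinary laws is $\mathcal W_p$-relatively compact.*
3. *For $p>1$ geodesics are unique, and the martingales form a geodesically convex set.*

### 1.3. Quantitative stability

Write $\log^{(k)}$ and $\exp^{(k)}$ for the $k$-fold iterates. For small $\delta>0$ put
$$
\sigma_2(\delta):=\delta^{1/(2d+8)},\qquad \sigma_N(\delta):=\big(\log^{(N-2)}(1/\delta)\big)^{-1/d}\quad(N\ge3).
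$$
The following is our main result.

**Theorem 1.4.** *There are $C,\delta_0>0$, depending only on $R$, such that for all $X,Y\in\mathrm{FP}_{\rm b}$ and $0<\delta\le\delta_0$,*
$$
\mathcal{AW}_1(X,Y)\le\delta\quad\Longrightarrow\quad\|Q^X-Q^Y\|_1\le C\,\sigma_N(\delta).
$$

No regularity of the targets or of their transition kernels is assumed. Estimates for other $p$ follow from $\mathcal B_p^p\le2^{p-1}\mathcal B_1$ on $\mathrm{FP}_{\rm b}$.

For $N\ge3$, both the number of logarithms and the exponent $1/d$ are optimal.

**Theorem 1.5.** *Let $N\ge3$. There are $c,\delta_0>0$, depending only on $d$ and $N$, with the following property. Let $F$ map $\mathrm{FP}_{\rm b}$ into an $L_1$-space, with $\|F(X)-F(Y)\|_1\ge\mathcal{AW}_1(X,Y)$ for all $X,Y$. Then for each $0<\delta\le\delta_0$ there are $X,Y$ with $\mathcal{AW}_1(X,Y)\le\delta$ and $\|F(X)-F(Y)\|_1\ge c\,\sigma_N(\delta)$.*

The hypothesis holds for the adapted Brenier maps of any reference process that admits them. So Hölder stability is possible for two periods and impossible for three. We do not claim that the exponent in $\sigma_2$ is optimal.

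### 1.4. Iterated Wasserstein spaces

Write $\mathcal P^k=\mathcal P(\cdots\mathcal P(\cdot)\cdots)$ for the $k$-fold iteration, equipped with the iterated Wasserstein distances $\mathcal W_p$. The space $\mathcal P_p^N(\mathbb R^d)$ is isometric to the set of filtered processes that vanish before time $N$. This gives a result on ordinary optimal transport between laws of random measures.

**Corollary 1.6.** *There is a probability $\Lambda$ on $\mathcal P_2^{N-1}(\mathbb R^d)$ with the following properties. For each $\mu\in\mathcal P^N([-1,1]^d)$, the optimal plan from $\Lambda$ to $\mu$ for the cost $\mathcal W_2^2$ is unique and induced by a map $T_\mu$. If $\mathcal W_1(\mu,\nu)\le\delta\le\delta_0$, then*
$$
\int\mathcal W_1(T_\mu,T_\nu)\,d\Lambda\le C\,\sigma_N(\delta).
$$
*For $N\ge3$, no source measure and no choice of transport maps achieves a smaller order.*

For $N=2$, Theorem 1.4 also shows that $\mathcal P(\mathcal P([-1,1]^d))$ is bi-Hölder equivalent to a convex subset of a Hilbert space.

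### 1.5. Literature

The space $\mathrm{FP}_p$ is due to Bartl, Beiglböck and Pammer [2]. Beiglböck, Pflügl and Schrott [5] represent it by a closed subset of $L_p$, with almost sure convergence along convergent sequences. Their construction iterates the Skorokhod theorem and is not based on optimal transport. The adapted geometry of Gaussian processes is studied in [1].

Brenier theorems for laws of random measures were proved by Emami and Pass [11] and by Pinzi and Savaré [18]. Closest to our work is that of Beiglböck, Pammer and Schrott [4], who treat all iterated Wasserstein spaces and adapted transport. From [4, 18] we take two ideas: to lift potentials to convex functions of random variables, and to randomize the source in every direction of the lift. For $p=2$ the qualitative Theorem 1.2 is close to the results of [4]. Our main contribution is Theorem 1.4. We know of no earlier uniform rate of stability for these maps.

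On $\mathbb R^d$, uniform Hölder stability of Brenier maps goes back to Berman [6], Mérigot, Delalande and Chazal [15], and Delalande and Mérigot [9]. See [17, 20] for the sharp exponent with respect to $\mathcal W_2$, and [14] for related embeddings into Banach spaces. The constants necessarily grow with the dimension [20], whereas our transport problems are infinite-dimensional.

We follow the scheme of [9], which estimates first the potentials and then their gradients. The first step is dimension-free. We carry it out with the Prékopa–Leindler inequality, an idea found in [8, 16]. The new ingredient is in the second step. Our references force all bounded optimal processes to lie close to explicit finite-dimensional subspaces, whose dimensions are small enough to give the optimal rate. Theorem 1.5 rests on the construction of Khot and Naor [13], who used linear codes to bound the $L_1$-distortion of the transport distance over the Hamming cube.

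### 1.6. Organisation of the paper

Section 2 fixes notation, constructs the references and records duality. Section 3 contains the finite-dimensional approximation. Theorem 1.2 is proved in Section 4, and the stability estimates in Section 5. The appendix gives the lower bounds.

## 2. Preparations

### 2.1. Setting and notation

For $0\le t\le N$, let $H_t$ be the space of integrable processes $y=(y_t,\dots,y_N)$ on $\Omega_{t+1}\times\dots\times\Omega_N$ such that $y_s$ depends only on $\omega_{t+1},\dots,\omega_s$. In particular $y_t$ is constant. For $t=0$ we require $y_0=0$. Thus $H_0=L_1^{\rm ad}$ and $H_N=\mathbb R^d$. We write
$$
\langle\xi,y\rangle:=\mathbb E\sum_s\xi_s\cdot y_s,\qquad\text{so that}\quad|\langle\xi,y\rangle|\le\|\xi\|_\infty\|y\|_1 .
$$
For $y\in H_{t-1}$ and $\omega\in\Omega_t$, the *section* $y^\omega\in H_t$ is $(y_t,\dots,y_N)(\omega,\cdot)$. By Fubini's theorem, $y$ corresponds to the pair $(y_{t-1},y^\bullet)$ with $y^\bullet\in L_1(\Omega_t;H_t)$.

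Define Polish spaces $Z_N^p:=(\mathbb R^d,|\cdot|_p)$ and $Z^p_{t-1}:=\mathbb R^d\times\mathcal P_p(Z^p_t)$, with the metric
$$
d_p((x,\nu),(x',\nu'))^p=|x-x'|_p^p+\mathcal W_p(\nu,\nu')^p.
$$
In $Z_0^p$ the first factor is replaced by $\{0\}$. We abbreviate $Z_t=Z_t^1$. The adapted law $\mathcal L:H_t\to Z_t$ is the identity for $t=N$, and for $y\in H_{t-1}$ it is
$$
\mathcal Ly:=\big(y_{t-1},\mathrm{Law}(\mathcal Ly^\bullet)\big).
$$
By [2, Theorem 3.10], $(\mathrm{FP}_p,\mathcal{AW}_p)$ is isometric to $(Z_0^p,d_p)=\mathcal P_p(Z_1^p)$, and we identify these spaces. The adapted law determines the ordinary law. In particular $|z|:=\|y\|_1$ depends only on $z=\mathcal Ly$.

By *measurable selection* we mean the Jankov–von Neumann theorem [12, Theorem 18.1]: a Borel relation between Polish spaces with non-empty sections has a universally measurable selector.

The next lemma is a version of the transfer principles in [4, 5].

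**Lemma 2.1.** *For $p$-integrable $y\in H_t$ and $z\in Z_t^p$,*
$$
d_p(\mathcal Ly,z)=\inf\{\|y-y'\|_p:\mathcal Ly'=z\}.
$$

*Proof.* We use backward induction, the case $t=N$ being trivial. Let $y\in H_{t-1}$ and $z=(x,\nu)$. If $\mathcal Ly'=z$, then the coupling $(\mathcal Ly^\bullet,\mathcal Ly'^\bullet)$ and the induction hypothesis give "$\le$". In particular $\mathcal L$ is $1$-Lipschitz.

For "$\ge$" we may therefore assume that $y^\bullet$ takes finitely many values. Since $P_t$ is atomless, we can define $\zeta:\Omega_t\to Z_t^p$ on each level set of $y^\bullet$ so that $(\mathcal Ly^\bullet,\zeta)$ is an optimal coupling of $\mathrm{Law}(\mathcal Ly^\bullet)$ and $\nu$. The induction hypothesis and measurable selection give $y'^\bullet$ with
$$
\mathcal Ly'^\omega=\zeta(\omega),\qquad\|y^\omega-y'^\omega\|_p\le d_p(\mathcal Ly^\omega,\zeta(\omega))+\varepsilon .
$$
Put $y'_{t-1}=x$ and let $\varepsilon\to0$. ∎

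For bounded $\xi\in H_t$ and $z\in Z_t$ define
$$
h(\xi,z):=\sup\{\langle\xi,y\rangle:\mathcal Ly=z\}.
$$
We call $y$ *$\xi$-optimal* if $\langle\xi,y\rangle=h(\xi,\mathcal Ly)$. The Brenier processes are the $R$-optimal elements of $H_0$. Lemma 2.1 with $p=1$ gives
$$
|h(\xi,z)-h(\xi',z')|\le\|\xi\|_\infty\,d_1(z,z')+\|\xi-\xi'\|_\infty|z'|. \tag{2.1}
$$
With $p=2$ it gives, for square integrable $y$,
$$
2h(\xi,\mathcal Ly)=\|\xi\|_2^2+\|y\|_2^2-d_2(\mathcal L\xi,\mathcal Ly)^2. \tag{2.2}
$$

### 2.2. Lacunary references

The noise at time $t$ will be a sequence of independent *digits* $\omega_{t,1},\omega_{t,2},\dots$, so that $\Omega_t=\prod_{j\ge1}\Omega_{t,j}$. Each digit is itself a process, driven by finitely many digits of the later noise. For $t\ge2$ the sets $\Omega_{t,j}$ are finite and carry the uniform measure. A *cell of level $j$* is a subset of $\Omega_t$ obtained by fixing the first $j$ digits.

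We proceed backwards in time. Suppose that $1\le t\le N$ and that $\Omega_s$ is defined for $s>t$. Let $V_{t,j}\subset H_t$ consist of the processes that depend only on the first $j$ digits of each $\omega_s$, and let $E_j:H_t\to V_{t,j}$ be the conditional expectation.

The space $V_{t,j}$ has a natural basis $e_1,\dots,e_m$, where $m=m_{t,j}$. Each $e_k$ equals a standard unit vector of $\mathbb R^d$ at one time $s$, on one product of level-$j$ cells in $\Omega_{t+1}\times\dots\times\Omega_s$, and vanishes otherwise. We use this basis to identify $V_{t,j}$ with $\mathbb R^m$. Then $\|\cdot\|_\infty$ is the maximum norm of the coefficients, and
$$
\|E_jy\|_1=\sum_k|\langle e_k,y\rangle|\le\|y\|_1,\qquad\sum_k\|e_k\|_1\le dN. \tag{2.3}
$$
Define the digit set $\Omega_{t,j}\subset V_{t,j}$ by
$$
\Omega_{t,j}:=\begin{cases}\{-1,1\}^d,&t=N,\\ \{n\in\mathbb Z^{m}:|n|_1\le16m\},&1<t<N,\\ [-1,1]^{m},&t=1.\end{cases}
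$$
Let $\lambda$ be the uniform product measure on $\Omega_1$. Put $m_j:=m_{1,j}$. This sequence is increasing, and $m_j\ge m_{t,j}$ for all $t$.

Next we choose weights. Let $a_{N,j}:=2^{-j}+4^{-j}$. If $N=2$, let $a_{1,j}:=4^{-j}/2$. If $N\ge3$, let
$$
q_j:=\frac{4^{-j}}{64Nm_j^2},\qquad a_{t,j}:=(q_1\cdots q_j)^{N-t}\quad(t<N).
$$
The reference is the uniformly convergent series
$$
R_s(\omega):=\sum_{t\le s}\sum_{j\ge1}a_{t,j}\,(\omega_{t,j})_s(\omega_{t+1},\dots,\omega_s),\qquad s=1,\dots,N. \tag{2.4}
$$

**Definition 2.2.** A *lacunary reference* is a positive multiple of (2.4), where we allow two modifications. First, for some $j_0\ge1$, the weights $a_{1,1},\dots,a_{1,j_0}$ may be replaced by arbitrary positive numbers. Second, $P_1$ may be any probability whose $\lambda$-density is bounded and bounded away from zero.

The multiple does not affect optimality, so we take it to be one. From now on $R$ is fixed and $L:=\|R\|_\infty$. Constants $C$ depend only on the data in Definition 2.2, including $d$ and $N$.

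Let $\mathcal R_0:=\{R\}$ and $\mathcal R_t:=\{\xi^\omega:\xi\in\mathcal R_{t-1},\ \omega\in\Omega_t\}$. For $\xi\in\mathcal R_{t-1}$, the map $\omega\mapsto\xi^\omega$ is defined everywhere and is $\|\cdot\|_\infty$-continuous. At the first time it is affine:
$$
R^\omega=R^0+\sum_ja_{1,j}\,\omega_j,\qquad\omega=(\omega_j)_j\in\Omega_1. \tag{2.5}
$$

**Lemma 2.3.**

*(a) Let $1<t<N$, $\xi\in\mathcal R_{t-1}$ and $j>j_0$. If $\omega,\omega'\in\Omega_t$ have the same first $j-1$ digits, then*
$$
\|\xi^\omega-\xi^{\omega'}-a_{t,j}(\omega_j-\omega_j')\|_\infty\le a_{t,j}\,2^{-j}/m_j .
$$

*(b) Let $\xi\in\mathcal R_{N-1}$. For each cell $A\subset\Omega_N$ of level $j\ge j_0$ there is a cube $\Gamma_A\subset\mathbb R^d$ of half side length $\rho_j=2^{-j}+4^{-j}/2$ that contains $\{\xi^\omega:\omega\in A\}$. The cubes of the level-$(j+1)$ subcells of $A$ lie in $\Gamma_A$ and have disjoint interiors.*

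*(c) We have $m_j/a_{1,j}\le C2^{(d+2)j}$ if $N=2$, and $m_j/a_{1,j}\le\exp^{(N-2)}(C2^{dj})$ if $N\ge3$.*

*(d) The adapted laws of lacunary references are dense in $\mathrm{FP}_p$.*

*Proof.* (a) Apart from the term with index $(t,j)$, a term $(t',i)$ of (2.4) contributes to $\xi^\omega-\xi^{\omega'}$ only if $t'<t$ and $i\ge j$, or if $t'=t$ and $i>j$. In both cases $a_{t',i}\le a_{t,j}q_i$ and $\|\omega_{t',i}\|_\infty\le16m_i$. The error is therefore at most
$$
2a_{t,j}\sum_{i\ge j}16Nm_iq_i\le a_{t,j}4^{-j}/m_j .
$$

(b) We can write $\xi^\omega=\sum_i(a_{N,i}\omega_i+g_i(\omega_1,\dots,\omega_i))$, where $g_i$ collects the terms of level $i$ from earlier times. For $i>j_0$ we have $|g_i|_\infty\le4^{-i}/2$. Centre $\Gamma_A$ at the $j$-th partial sum. The inclusions follow from $\rho_j=\sum_{i>j}(a_{N,i}+4^{-i}/2)$. The centres belonging to two distinct subcells differ in some coordinate by at least $2a_{N,j+1}-4^{-j-1}=2\rho_{j+1}$.

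(c) The dimensions satisfy $m_{t-1,j}=d+m_{t,j}\prod_{i\le j}|\Omega_{t,i}|$. Thus $m_{N-1,j}=d(1+2^{dj})$, which settles $N=2$. The lattice ball $B_r=\{n\in\mathbb Z^m:|n|_1\le r\}$ has
$$
|B_r|=\sum_{i\le m}2^i\binom mi\binom ri \tag{2.6}
$$
points, as one sees by counting according to the number $i$ of non-zero entries. Hence $|B_{16m}|\le2^{18m}$, and $\log m_{t-1,j}\le C\sum_{i\le j}m_{t,i}$ for $1<t<N$.

For fixed $k\ge0$, a constant multiple of $\sum_{i\le j}\exp^{(k)}(C2^{di})$ is at most $\exp^{(k)}(C'2^{dj})$. By induction, $m_{t,j}\le\exp^{(N-1-t)}(C2^{dj})$ for $t<N$. For $N\ge3$ it follows that
$$
\log(m_j/a_{1,j})\le C\sum_{i\le j}(i+\log m_i)\le\exp^{(N-3)}(C2^{dj}).
$$

(d) By Lemma 2.1, each element of $\mathrm{FP}_p$ is $\mathcal Ly$ for some $y\in L_p^{\rm ad}$, and $\mathcal Ly$ depends $\mathcal W_p$-continuously on the law of $y^\bullet$. This law can be approximated by laws on $V_{1,j_0}$, for large $j_0$, which are supported on a cube $[-A,A]^{m_{j_0}}$ and have a density that is bounded and bounded away from zero there. Choose $P_1$ so that $A\omega_{1,j_0}$ has such a law and the other digits are independent and uniform. Set $a_{1,j_0}=A/\varepsilon$. Then $\varepsilon R-A\omega_{1,j_0}\to0$ uniformly as $\varepsilon\to0$. ∎

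### 2.3. Duality

We use two classical results.

*Kantorovich duality* [19, Theorem 5.10(iii)]. Let $c(\omega,z)$ be continuous on a product of Polish spaces, and bounded in absolute value by a continuous $\nu$-integrable function of $z$. Then $\int c\,d\pi$ attains its maximum over the couplings $\pi\in\Pi(P,\nu)$. There is a function $\varphi$ such that $\psi(z)=\sup_\omega(c(\omega,z)-\varphi(\omega))$ is $\nu$-integrable and every maximizer is concentrated on $\{\varphi(\omega)+\psi(z)=c(\omega,z)\}$.

*Purification* [10]. If, in addition, $P$ is atomless and $\nu$ is finitely supported, then every value $\int c\,d\pi$ is attained by a coupling induced by a map.

**Lemma 2.4.** *Let $\xi\in\mathcal R_{t-1}$ and $z=(x,\nu)\in Z_{t-1}$. Then*
$$
h(\xi,z)=\xi_{t-1}\cdot x+\max_{\pi\in\Pi(P_t,\nu)}\int h(\xi^\omega,z')\,\pi(d\omega,dz'). \tag{2.7}
$$
*There is an $L$-Lipschitz function $\psi:Z_t\to\mathbb R$ with the following properties.*

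1. *Under every optimal $\pi$, almost surely $z'$ maximizes $h(\xi^\omega,\cdot)-\psi$.*
2. *If $y$ is $\xi$-optimal and $\mathcal Ly=z$, then for almost every $\omega$ the section $y^\omega$ maximizes $\langle\xi^\omega,\cdot\rangle-\psi\circ\mathcal L$ over $H_t$. In particular $y^\omega$ is $\xi^\omega$-optimal.*

*Proof.* By (2.1), the cost $h(\xi^\omega,z')$ is continuous, $L$-Lipschitz in $z'$, and bounded by $L|z'|$. Duality gives the maximum and a function $\psi$ satisfying (1). Being a supremum of $L$-Lipschitz functions that is finite somewhere, $\psi$ is $L$-Lipschitz.

If $\mathcal Ly=z$, then
$$
\langle\xi,y\rangle-\xi_{t-1}\cdot x=\int\langle\xi^\omega,y^\omega\rangle\,dP_t\le\int h(\xi^\omega,\mathcal Ly^\omega)\,dP_t\le\max_\pi\int h\,d\pi . \tag{2.8}
$$
This proves "$\le$" in (2.7). Both sides of (2.7) are $L$-Lipschitz in $\nu$, so for the converse we may assume that $\nu$ is finitely supported. Then some optimal $\pi$ is induced by a map $\zeta$. Select $y^\omega$ measurably with $\mathcal Ly^\omega=\zeta(\omega)$ and $\langle\xi^\omega,y^\omega\rangle\ge h(\xi^\omega,\zeta(\omega))-\varepsilon$. This proves (2.7).

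For $\xi$-optimal $y$, both inequalities in (2.8) are therefore equalities. Together with (1), this gives (2). ∎

## 3. Optimal processes are almost finite-dimensional

Let $1\le t\le N$, and let $K\subset H_t$ be compact and non-empty. Put
$$
M:=\max_{y\in K}\|y\|_1,\qquad\varepsilon_j:=\max_{y\in K}\|y-E_jy\|_1 .
$$
By compactness and martingale convergence, $\varepsilon_j\to0$.

A *$K$-selection* is a measurable map $\eta:\Omega_t\to K$ such that, for some $\xi\in\mathcal R_{t-1}$ and some continuous $g:K\to\mathbb R$,
$$
\langle\xi^\omega,\eta(\omega)\rangle-g(\eta(\omega))=\max_{y\in K}\big(\langle\xi^\omega,y\rangle-g(y)\big)=:\varphi(\omega)\qquad\text{for all }\omega .
$$
We call $\varphi$ its *potential*. If a map has this property on a measurable subset of $\Omega_t$, measurable selection extends it to a $K$-selection. Every $K$-selection is monotone:
$$
\langle\xi^\omega-\xi^{\omega'},\eta(\omega)-\eta(\omega')\rangle\ge0. \tag{3.1}
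$$
We regard $\eta$ as the element $(0,\eta)$ of $H_{t-1}$.

### 3.1. The times $t\ge2$

The next lemma is the core of the paper. At the intermediate times, each digit divides the mean oscillation of a selection by four, although it carries only a bounded number of bits per dimension.

**Lemma 3.1.** *Let $2\le t\le N$. Every $K$-selection $\eta$ satisfies, for all $j\ge1$,*
$$
\|\eta-E_j\eta\|_1\le C\Big(M2^{-j}+\sum_{i\le j}4^{i-j}\varepsilon_i\Big).
$$

*Proof.* For a cell $A\subset\Omega_t$, let $D(A)$ be the $\|\cdot\|_1$-diameter of $\eta(A)$. Let $D_j$ be the average of $D(A)$ over the cells of level $j$. On such a cell, the section of $E_j\eta$ is the average of $E_j(\eta(\omega'))$ over $\omega'\in A$. Hence $\|\eta-E_j\eta\|_1\le\varepsilon_j+D_j$. Since $D_j\le2M$, it suffices to estimate $D_j$ for $j>j_0$.

*Case $t<N$.* Put $m=m_{t,j}$ and $r=16m$. Fix a cell $A$ of level $j-1$. Its subcells $A_n$ are indexed by $n\in B_r$, and we choose a point $y_n\in\eta(A_n)$ for each of them.

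Let $n\in B_{r-1}$ and $y\in\eta(A_n)$. Apply (3.1) and Lemma 2.3(a) to $A_n$ and its neighbours $A_{n\pm e_k}$. With $\theta:=2M2^{-j}/m$, this gives
$$
\langle e_k,y_{n-e_k}\rangle-\theta\le\langle e_k,y\rangle\le\langle e_k,y_{n+e_k}\rangle+\theta .
$$
By (2.3) we conclude that
$$
D(A_n)\le2\varepsilon_j+4M2^{-j}+\sum_k\langle e_k,y_{n+e_k}-y_{n-e_k}\rangle,\qquad n\in B_{r-1}. \tag{3.2}
$$

We sum the last term over $n\in B_{r-1}$. Fix $k$, and consider a lattice line parallel to $e_k$ that meets $B_{r-1}$ in the segment from $u$ to $v$. Along this segment the sum telescopes to
$$
\langle e_k,\;y_{v+e_k}+y_v-y_u-y_{u-e_k}\rangle .
$$
This expression is unchanged if every $y_n$ is replaced by $y_n-y_0$. The four indices lie in the shell $\Sigma:=B_r\setminus B_{r-2}$. They are distinct unless $u=v$, in which case the middle terms cancel. Therefore
$$
\sum_{n\in B_{r-1}}\sum_k\langle e_k,y_{n+e_k}-y_{n-e_k}\rangle\le\sum_{n\in\Sigma}\sum_k|\langle e_k,y_n-y_0\rangle|\le|\Sigma|\,D(A). \tag{3.3}
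$$

For $i\le m$ we have $\binom{r-2}i\ge(1-2i/r)\binom ri\ge\frac78\binom ri$. By (2.6), $|\Sigma|\le|B_r|/8$. For the remaining indices $n\in B_r\setminus B_{r-1}\subset\Sigma$ we use $D(A_n)\le D(A)$. Combining this with (3.2) and (3.3), and averaging over $A$, we obtain
$$
D_j\le\tfrac14D_{j-1}+2\varepsilon_j+4M2^{-j}.
$$
Iteration, starting from $D_{j_0}\le2M$, gives the claim.

*Case $t=N$.* This is a classical oscillation estimate for convex functions; compare [7]. The function $f(x):=\max_{y\in K}(x\cdot y-g(y))$ is convex on $\mathbb R^d$ and $M$-Lipschitz in each variable, and $\eta(\omega)\in\partial f(\xi^\omega)$. Put $s:=4d\rho_j$ and
$$
G(x):=\sum_{k=1}^d\big(f(x+se_k)+f(x-se_k)-2f(x)\big)\ge0 .
$$

Let $A$ be a cell of level $j$, let $x\in\Gamma_A$, and let $w\in\partial f(x)$. The convex function $\tilde f:=f-f(x)-w\cdot(\,\cdot-x)$ is non-negative. It is at most $G(x)$ at the points $x\pm se_k$, and hence on the $\ell_1$-ball of radius $s$ around $x$. For $x'\in\Gamma_A$ this ball contains the points $x'\pm\frac s2e_k$. Consequently $|w'-w|_\infty\le2G(x)/s$ for every $w'\in\partial f(x')$, and so $D(A)\le4dG(x)/s$.

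The volume of $\Gamma_A$ is at least $2^{-dj}=P_N(A)$. Averaging over $x\in\Gamma_A$ and using Lemma 2.3(b), we get
$$
D_j\le\frac{4d}s\sum_{A\text{ of level }j}\int_{\Gamma_A}G\le\frac{4d}s\sum_{A\text{ of level }j_0}\int_{\Gamma_A}G .
$$
The $k$-th summand of $G$ has integral at most $2Ms^2$ over each line parallel to $e_k$. Thus $D_j\le CMs\le CM2^{-j}$. ∎

Let $\mathcal O_t$ be the set of $y\in H_t$ that are $\xi$-optimal for some $\xi\in\mathcal R_t$.

**Corollary 3.2.** *For $1\le t\le N$, the closure $K_t$ of $\{y\in\mathcal O_t:\|y\|_\infty\le1\}$ is compact, and $\|y-E_jy\|_1\le C2^{-j}$ for all $y\in K_t$ and $j\ge1$.*

*Proof.* Compactness follows from the estimate, because $K_t$ is bounded and $V_{t,j}$ is finite-dimensional. The estimate is trivial for $t=N$. Assume it for some $t\ge2$, and let $y\in\mathcal O_{t-1}$ with $\|y\|_\infty\le1$. By Lemma 2.4(2), $y^\bullet$ agrees almost everywhere with a $K_t$-selection. Lemma 3.1 with $\varepsilon_i\le C2^{-i}$ gives the estimate for $t-1$. ∎

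### 3.2. The first time

At time one we compare selections through their potentials, one coordinate at a time, as in [9].

**Lemma 3.3.** *Let $t=1$, and let $\eta_0,\eta_1$ be $K$-selections with potentials $\varphi_0,\varphi_1$. Let $(e_k)$ be the basis of $V_{1,j}$, and put $b_k:=\max_{y\in K}|\langle e_k,y\rangle|$. Then*
$$
\|\eta_0-\eta_1\|_1\le2\varepsilon_j+C\,a_{1,j}^{-1/2}\,\|\varphi_0-\varphi_1\|_{L_1(\lambda)}^{1/2}\sum_kb_k^{1/2}.
$$

*Proof.* Let $f_0,f_1$ be convex and $\ell$-Lipschitz on $[-1,1]$. For every $s>0$,
$$
\int|f_0'-f_1'|\le6\ell s+\frac2s\int|f_0-f_1|. \tag{3.4}
$$
This is trivial for $s\ge1$. For $s<1$, the interval $[1-s,1]$ contributes at most $2\ell s$. On $[-1,1-s]$, the quotient $(f_i(x+s)-f_i(x))/s$ lies between $f_i'(x)$ and $f_i'(x+s)$, so its $L_1$-distance from $f_i'$ is at most $2\ell s$. Comparing the two quotients proves (3.4).

By (2.5), $\varphi_i$ is convex and $a_{1,j}b_k$-Lipschitz as a function of the $k$-th coordinate of the $j$-th digit. Its derivative in this coordinate is $a_{1,j}\langle e_k,\eta_i\rangle$ almost everywhere. Apply (3.4), integrate over the other coordinates, and optimize $s$. This gives
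$$
\int|\langle e_k,\eta_0-\eta_1\rangle|\,d\lambda\le C\big(b_k\|\varphi_0-\varphi_1\|_{L_1(\lambda)}/a_{1,j}\big)^{1/2}.
$$
Now sum over $k$, and use (2.3) and $P_1\le C\lambda$. ∎

**Corollary 3.4.** *For $1\le t\le N$ and compact $K\subset H_t$, the set of all $K$-selections is totally bounded in $L_1(\Omega_t;H_t)$.*

*Proof.* For $t\ge2$ this follows from Lemma 3.1. For $t=1$, add a constant to $g$ so that $\varphi(0)=0$. Since $|\varphi(\omega)-\varphi(\omega')|\le M\|R^\omega-R^{\omega'}\|_\infty$, the Arzelà–Ascoli theorem shows that these potentials are totally bounded in $C(\Omega_1)$. Now apply Lemma 3.3. ∎

## 4. The Brenier processes form a convex cone

**Proposition 4.1.** *Let $0\le t\le N$.*

*(a) If $\mathcal Z\subset Z_t$ is compact, then $\{y\in\mathcal O_t:\mathcal Ly\in\mathcal Z\}$ is relatively compact in $H_t$.*

*(b) For all $\xi\in\mathcal R_t$ and $z\in Z_t$ there is a $\xi$-optimal $y$ with $\mathcal Ly=z$.*

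*Proof.* Both claims are trivial for $t=N$. We assume them for $t$ and prove them for $t-1$.

(a) The measures $\nu$ with $(x,\nu)\in\mathcal Z$ are tight and have uniformly integrable first moments. Given $\kappa\in(0,1)$, choose a compact set $\mathcal Z'\subset Z_t$ to which all of them give mass at least $1-\kappa$. By the induction hypothesis, the closure $K$ of $\{y'\in\mathcal O_t:\mathcal Ly'\in\mathcal Z'\}$ is compact.

Let $y\in\mathcal O_{t-1}$ with $\mathcal Ly\in\mathcal Z$. By Lemma 2.4(2), $y^\bullet$ agrees with a $K$-selection outside a set of probability at most $\kappa$. Since $\kappa$ is arbitrary, Corollary 3.4 shows that these maps $y^\bullet$ are totally bounded for convergence in probability. The variables $\|y^\bullet\|_1=|\mathcal Ly^\bullet|$ are uniformly integrable, and the values $y_{t-1}$ are bounded. This proves (a).

(b) Let $z=(x,\nu)$. If $\nu$ is finitely supported, an optimizer in (2.7) is induced by a map $\zeta$. By the induction hypothesis we can select, measurably in $\omega$, a $\xi^\omega$-optimal $y^\omega$ with $\mathcal Ly^\omega=\zeta(\omega)$. Then $(x,y^\bullet)$ is $\xi$-optimal.

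A general $\nu$ is a limit of finitely supported measures. By (a), the corresponding optimizers have a limit point. It has adapted law $z$, and it is $\xi$-optimal by (2.1). ∎

**Lemma 4.2.** *Let $\psi:Z_1\to\mathbb R$ be continuous. For almost every $\omega\in\Omega_1$, the function $\langle R^\omega,\cdot\rangle-\psi\circ\mathcal L$ has at most one maximizer in $H_1$.*

*Proof.* Two distinct maximizers are separated by $\langle e_k,\cdot\rangle$ for some basis vector $e_k$ of some $V_{1,j}$. Fix $j$ and $k$, and let $I(\omega)$ be the convex hull of the values $\langle e_k,y\rangle$ over all maximizers $y$ at $\omega$. The set of $\omega$ for which $I(\omega)$ contains more than one point is analytic, hence measurable.

Let $\omega$ vary along a line in the coordinate $(j,k)$. By (2.5) and the monotonicity of maximizers, as in (3.1), the intervals $I(\omega)$ have disjoint interiors. So only countably many of them contain more than one point. Fubini's theorem finishes the proof. ∎

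*Proof of Theorem 1.2.* Existence is Proposition 4.1(b) for $t=0$. Uniqueness follows from Lemma 2.4(2) and Lemma 4.2, because $\psi$ depends only on the target.

The right-hand side of (2.2) is symmetric in the two processes. Hence, for $Q\in L_2^{\rm ad}$,
$$
h(R,\mathcal LQ)=\sup\{\langle R',Q\rangle:\mathcal LR'=\mathcal LR\}.
$$
Both sides are $L$-Lipschitz with respect to $\|\cdot\|_1$, so the identity extends to $L_1^{\rm ad}$. The set of Brenier processes is therefore
$$
\mathcal C=\{Q\in L_1^{\rm ad}:\langle R-R',Q\rangle\ge0\text{ whenever }\mathcal LR'=\mathcal LR\}.
$$
This is a closed convex cone. The map $X\mapsto Q^X$ is a bijection from $\mathrm{FP}_p$ onto $\mathcal C\cap L_p^{\rm ad}$, and its inverse $\mathcal L$ is $1$-Lipschitz.

Let $X^n\to X$ in $\mathcal{AW}_p$, and hence in $\mathcal{AW}_1$. By Proposition 4.1(a), the sequence $(Q^{X^n})$ is relatively compact in $L_1$. Each limit point lies in $\mathcal C$ and has adapted law $X$, so it equals $Q^X$. Since also $\|Q^{X^n}\|_p=\mathcal{AW}_p(X^n,0)\to\|Q^X\|_p$, the convergence holds in $L_p$. ∎

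*Proof of Corollary 1.3.* The space $(\mathrm{FP}_p,\mathcal B_p)$ is isometric to a closed convex subset of $L_p$. It is therefore complete and geodesic, and uniquely geodesic for $p>1$. Lemma 2.1 gives $\mathcal B_p\ge\mathcal{AW}_p$.

Two complete metrics with the same topology have the same Cauchy sequences. The rest of (1) and (2) follows from two results of [2]: the laws are dense in $\mathrm{FP}_p$, and a subset of $\mathrm{FP}_p$ is relatively compact exactly when its ordinary laws are $\mathcal W_p$-relatively compact [2, Theorems 1.2 and 1.7].

Finally, the martingale property depends only on the adapted law, and it defines a linear subspace of $L_p^{\rm ad}$. ∎

## 5. Stability of adapted Brenier maps

*Proof of Theorem 1.4.* Let $K=K_1$ be the compact set of Corollary 3.2, so that $M\le dN$ and $\varepsilon_j\le C2^{-j}$. Let $X,Y\in\mathrm{FP}_{\rm b}$ satisfy $\mathcal{AW}_1(X,Y)\le\delta\le1$. We regard $X$ and $Y$ as probabilities on $Z_1$.

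By Lemma 2.4, the section maps of $Q^X$ and $Q^Y$ agree almost everywhere with $K$-selections $\eta_0$ and $\eta_1$. The corresponding functions $g$ are $\psi_0\circ\mathcal L$ and $\psi_1\circ\mathcal L$, where $\psi_0$ and $\psi_1$ are $L$-Lipschitz. Put $\psi_{1/2}:=(\psi_0+\psi_1)/2$ and
$$
\varphi_s(\omega):=\max_{y\in K}\big(\langle R^\omega,y\rangle-\psi_s(\mathcal Ly)\big),\qquad s\in\{0,\tfrac12,1\}.
$$
Each $\varphi_s$ is continuous and has oscillation at most $2LM$. Add constants to $\psi_0$ and $\psi_1$ so that $\int e^{-\varphi_0}d\lambda=\int e^{-\varphi_1}d\lambda=1$. Then $|\varphi_0|,|\varphi_1|\le C$.

*Step 1: the convexity defect.* Since $\omega\mapsto R^\omega$ is affine,
$$
\varphi_{1/2}\Big(\frac{\omega+\omega'}2\Big)\le\frac{\varphi_0(\omega)+\varphi_1(\omega')}2 . \tag{5.1}
$$
In particular $\Delta:=\frac12(\varphi_0+\varphi_1)-\varphi_{1/2}\ge0$. Using $\eta_0$ and $\eta_1$ as competitors in the definition of $\varphi_{1/2}$, we find
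$$
\varphi_{1/2}\ge\varphi_0-\tfrac12(\psi_1-\psi_0)(\mathcal L\eta_0),\qquad\varphi_{1/2}\ge\varphi_1+\tfrac12(\psi_1-\psi_0)(\mathcal L\eta_1).
$$
Under $P_1$, the variables $\mathcal L\eta_0$ and $\mathcal L\eta_1$ have laws $X$ and $Y$. Therefore
$$
\int\Delta\,dP_1\le\frac14\int(\psi_1-\psi_0)\,d(X-Y)\le\frac L2\,\delta .
$$
Thus $\int\Delta\,d\lambda\le C\delta$. As $\Delta$ has bounded oscillation, it also follows that $\Delta\le C$.

*Step 2: the potentials.* By (5.1), the Prékopa–Leindler inequality gives
$$
\int e^{-\varphi_{1/2}}d\lambda\ge\Big(\int e^{-\varphi_0}d\lambda\int e^{-\varphi_1}d\lambda\Big)^{1/2}=1.
$$
To justify its use on $\Omega_1$, apply it on the finite-dimensional cube where all digits after the $J$-th vanish, and let $J\to\infty$ using uniform continuity.

Since $e^{-\varphi_{1/2}}\le e^{-(\varphi_0+\varphi_1)/2}+C\Delta$, we obtain
$$
\int\big(e^{-\varphi_0/2}-e^{-\varphi_1/2}\big)^2d\lambda=2-2\int e^{-(\varphi_0+\varphi_1)/2}\,d\lambda\le C\delta .
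$$
The potentials are bounded, so $\|\varphi_0-\varphi_1\|_{L_2(\lambda)}\le C\delta^{1/2}$.

*Step 3: the maps.* The elements of $K$ satisfy $\|y\|_\infty\le1$. In Lemma 3.3 we thus have $b_k\le\|e_k\|_1$, and (2.3) gives $\sum_kb_k^{1/2}\le(dNm_j)^{1/2}$. Hence, for every $j\ge1$,
$$
\|Q^X-Q^Y\|_1\le C2^{-j}+C\,(m_j/a_{1,j})^{1/2}\,\delta^{1/4}. \tag{5.2}
$$

We conclude with Lemma 2.3(c). If $N=2$, choose $2^{-j}$ comparable to $\delta^{1/(2d+8)}$. Both terms in (5.2) are then of this order.

If $N\ge3$, let $C_0$ be the constant in Lemma 2.3(c), and let $j$ be the largest integer with $\exp^{(N-2)}(C_0\,2^{dj})\le\delta^{-1/4}$. For small $\delta$ we have $j\ge1$. The second term in (5.2) is at most $C\delta^{1/8}$, and the first is at most $C(\log^{(N-2)}\delta^{-1/4})^{-1/d}$. Both are bounded by $C\sigma_N(\delta)$. ∎

*Proof of Corollary 1.6, except for the last assertion.* Identify $\mathcal P_2^{N-1}(\mathbb R^d)$ with the set of adapted laws in $Z_1^2$ of processes that vanish before time $N$. Put
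$$
\tilde R:=(0,\dots,0,R_N),\qquad S(\omega):=\mathcal L\tilde R^\omega,\qquad\Lambda:=S_\#P_1.
$$
For $z\in\mathcal P_2^{N-1}(\mathbb R^d)$ we have $h(R^\omega,z)=h(\tilde R^\omega,z)$. By (2.2), this equals $-\frac12\mathcal W_2^2(S(\omega),z)$ up to terms that depend on only one of the variables.

Take an optimal plan between $\Lambda$ and $\mu$. Draw $(S,z)$ from it, and then draw $\omega$ from the conditional law of $P_1$ given $S$. The law of $(\omega,z)$ is optimal in (2.7).

By Lemma 2.4(1) and Proposition 4.1(b), almost surely $z=\mathcal Ly$ for some maximizer $y$ of $\langle R^\omega,\cdot\rangle-\psi\circ\mathcal L$. By Lemma 4.2 and Lemma 2.4(2), this maximizer is $(Q^\mu)^\omega$. Hence the optimal plan is unique.

Moreover, $z$ is a function of $\omega$, and it is conditionally independent of $\omega$ given $S$. It is therefore a function $T_\mu(S)$. Lemma 2.1 now gives
$$
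\int\mathcal W_1(T_\mu,T_\nu)\,d\Lambda\le\|Q^\mu-Q^\nu\|_1,
$$
and Theorem 1.4 applies. ∎

## Appendix A. Optimality of the rate

We place the construction of Khot and Naor [13] inside the iterated Wasserstein space. Let $N\ge3$ and $\mathcal X_i:=\mathcal P^i([-1,1]^d)$, with the metric $\mathcal W_1$. These spaces have diameter $2d$, and $\mathcal X_N\subset\mathrm{FP}_{\rm b}$. In this appendix $|x|$ denotes the Hamming weight of $x\in\mathbb F_2^k$, and constants depend only on $d$ and $N$.

*Proof of Theorem 1.5.*

*Step 1: a code.* A Hamming ball of radius $k/10$ has at most $2^{0.47k}$ points. Let $\mathsf D\subset\mathbb F_2^k$ be a maximal subspace whose non-zero words have weight greater than $k/10$. By maximality, the balls of radius $k/10$ around $\mathsf D$ cover $\mathbb F_2^k$, so $|\mathsf D|\ge2^{0.53k}$.

The dual code $\mathsf C:=\mathsf D^\perp$ has at most $2^{0.47k}$ words. Its $k/10$-neighbourhood therefore has density at most $2^{-0.06k}$. For large $k$ and independent uniform $x,y$, it follows that
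$$
\mathbb E\,\mathrm{dist}(x-y,\mathsf C)\ge k/20. \tag{A.1}
$$

Let $f:\mathbb F_2^k\to\mathbb R$ be $\mathsf C$-invariant. Its Fourier transform is supported on $\mathsf D$. With $i$ uniform in $\{1,\dots,k\}$,
$$
\mathbb E|f(x)-f(y)|^2=2\sum_{w\ne0}\hat f(w)^2\le20\sum_w\frac{|w|}k\hat f(w)^2=5\,\mathbb E|f(x)-f(x+e_i)|^2 .
$$
Apply this to indicators of level sets and integrate. For every $\mathsf C$-invariant $f$ with values in an $L_1$-space we obtain
$$
\mathbb E\|f(x)-f(y)\|_1\le5\,\mathbb E\|f(x)-f(x+e_i)\|_1. \tag{A.2}
$$

*Step 2: separated sets.* Suppose that $\mathcal X_l$ contains $2k$ points $u_{i,b}$, with $i\le k$ and $b\in\{0,1\}$, at mutual distances at least $\gamma$. For $x\in\mathbb F_2^k$, let $z_x\in\mathcal X_{l+1}$ be the uniform measure on $\{u_{i,x_i}:i\le k\}$. Then
$$
\gamma\,|x-y|/k\le\mathcal W_1(z_x,z_y)\le2d\,|x-y|/k. \tag{A.3}
$$
In particular the points $z_x$ with $x\in\mathsf D$ form a $\gamma/10$-separated set of size at least $2^{k/2}$.

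The cube $\mathcal X_0$ contains an $\varepsilon$-separated set of size at least $\varepsilon^{-d}$. We apply the preceding step $N-2$ times. For small $\varepsilon$, this yields a subset of $\mathcal X_{N-2}$ with separation $\gamma=10^{2-N}\varepsilon$ and at least $\exp^{(N-2)}(\varepsilon^{-d}/9)$ points.

Given a small $\delta$, choose $\varepsilon$ so that this number equals $\delta^{-2}$. We obtain points $z_x\in\mathcal X_{N-1}$ satisfying (A.3), with $2d/k\le\delta$ and $\gamma\ge c\,\sigma_N(\delta)$.

*Step 3: cosets.* Let $\mu_x\in\mathcal X_N$ be the uniform measure on $\{z_y:y\in x+\mathsf C\}$. By (A.3),
$$
\mathcal W_1(\mu_x,\mu_{x+e_i})\le\delta,\qquad\mathcal W_1(\mu_x,\mu_y)\ge\gamma\,\mathrm{dist}(x-y,\mathsf C)/k .
$$
The map $f(x):=F(\mu_x)$ is $\mathsf C$-invariant and satisfies
$$
\|f(x)-f(y)\|_1\ge\gamma\,\mathrm{dist}(x-y,\mathsf C)/k. \tag{A.4}
$$
By (A.1) and (A.2), there are $x$ and $i$ with $\|f(x)-f(x+e_i)\|_1\ge\gamma/100$. Take $X=\mu_x$ and $Y=\mu_{x+e_i}$. ∎

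*Proof of the last assertion of Corollary 1.6.* Let $\Lambda$ be any source measure, and let $T_\mu$ be any maps with $(T_\mu)_\#\Lambda=\mu$. Then $T_{\mu_x}=z_{\tau_x}$, where $\tau_x$ takes values in $x+\mathsf C\subset\{0,1\}^k$. The map $f(x):=(\gamma/k)\tau_x\in L_1(\Lambda;\mathbb R^k)$ is $\mathsf C$-invariant and satisfies (A.4). As above, and by (A.3), some pair $x$, $x+e_i$ satisfies
$$
\int\mathcal W_1(T_{\mu_x},T_{\mu_{x+e_i}})\,d\Lambda\ge\|f(x)-f(x+e_i)\|_1\ge\gamma/100 .\qquad∎
$$
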